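\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\calW}{\mathcal W}
\newcommand{\calO}{\mathcal O}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\nproof}{\noindent{\bf Proof:\ }}
\newcommand{\remark}{\noindent{\bf Remark:\ }}
\newcommand{\nqed}{\hspace*{\fill}$\square$\bigskip}

\begin{document}

\title{The Monge problem for diffusions under uniform distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small We solve the Monge problem on path space for the $p$-Wasserstein distance of the uniform norm, $1<p\le\infty$. The source is absolutely continuous with respect to the Wiener measure, or to the law of a diffusion with Lipschitz, uniformly elliptic diffusion coefficient and pathwise square integrable drift. The target is an arbitrary probability at finite distance on the paths with the same starting point. If the initial law of the source has a density, the starting point is unrestricted. For $p=1$ and the Wiener measure the result holds in dimension one and fails in every higher dimension. For degenerate or reflected Markov processes with transition densities, and a common starting point, we obtain optimal maps when $p=\infty$ or when the target is singular to the source.}

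\vspace{0.5cm}

\section{\bf Introduction}

\noindent
Let $W$ be a space of continuous $\R^d$-valued paths, with the uniform norm $\|x\|=\sup_s|x(s)|$, where $|\cdot|$ is Euclidean. Write $\Sigma(P,Q)$ for the set of couplings of two probabilities $P,Q$ on $W$ and put
$$
\calW_p(P,Q)=\inf\left\{\Big(\int_{W\times W}\|x-y\|^p\,d\pi\Big)^{1/p}:\ \pi\in\Sigma(P,Q)\right\},
$$
with the essential supremum for $p=\infty$. By weak compactness there are minimizers, called optimal plans. When $P$ is the law of a diffusion, $\calW_2^2$ has been bounded by the relative entropy in the works of Wu and Zhang \cite{WZ}, Pal \cite{Pal} and \"Ust\"unel \cite{U}. These bounds come from Girsanov couplings and do not describe the optimal plans. The Monge problem asks whether one of the optimal plans is deterministic, that is, carried by the graph of a map $T:W\to W$. For atomless $P$ and finite $p$ the infimum over maps has the right value (cf.\ \cite{Pr}), so the question is one of attainment.

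For the quadratic Euclidean cost the answer is Brenier's theorem \cite{Br}, which extends to Hilbert spaces (cf.\ \cite[\S 6.2]{AGS}). On the Wiener space, Feyel and \"Ust\"unel \cite{FU} solved the problem for the squared Cameron--Martin distance, and Cavalletti \cite{Ca} treated the Cameron--Martin distance itself for absolutely continuous marginals. Nolot \cite{No} constructed optimal maps for Sobolev type norms, while for the uniform norm he proved convexity of the entropy along geodesics. We know of no published existence theorem for the uniform norm, even when $P$ is the Wiener measure.

The difficulty is that this cost sees only the times at which $|x-y|$ is maximal, so the derivative of a Kantorovich potential cannot determine $y$ at the other times. In $\R^d$, costs which are not strictly convex are handled by minimizing a secondary cost among the optimal plans, usually together with an analysis at Lebesgue density points (cf.\ \cite{AKP,CDJ,CDS,CD,JS}). We borrow the secondary problem from these works. Density points are not at our disposal, and the law of a diffusion with nonconstant diffusion coefficient is in general singular to its translates. We shall see, however, that under the uniform norm two destinations can be exchanged by a perturbation confined to a short time interval, and that its direction has to be prescribed only approximately. Elliptic diffusions admit such perturbations.

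The results are as follows, the distance between the marginals being finite throughout.
\begin{itemize}
\item Let $1<p\le\infty$, and let $P$ be absolutely continuous with respect to the law of a diffusion with Lipschitz, uniformly elliptic diffusion coefficient and pathwise square integrable drift. Suppose that the diffusion and $Q$ start from the same point, or that the initial law of the diffusion has a density. With no other assumption on $Q$, a secondary cost selects exactly one optimal plan, and this plan is given by a map. The map is invertible if $Q$ is a measure of the same kind as $P$ (Theorems \ref{main} and \ref{diff}).
\item For $p=1$ and the Wiener measure, an optimal map exists for every target on the Wiener space if and only if $d=1$ (Corollary \ref{wiener} and Example \ref{ex1}).
\item For Markov processes with transition densities, possibly degenerate or reflected, and targets with the same deterministic starting point, an optimal map exists if $p=\infty$ or if $P\perp Q$ (Corollary \ref{sing}). For $1<p<\infty$ and general $Q$ existence fails, already for the reflected Brownian motion (Example \ref{ex3}).
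\end{itemize}
The first result depends on the exact form of the norm: it is false for norms arbitrarily close to the uniform one (Example \ref{ex4}).

\medskip
It costs nothing to allow several parameters. Let $S\subset\R^n$ be compact, let $S_0$ be a proper closed subset, possibly empty, fix $z\in C(S,\R^d)$, and set
$$
W=\{x\in C(S,\R^d):\ x=z\ \text{on}\ S_0\}.
$$
The classical Wiener space corresponds to $S=[0,1]$, $S_0=\{0\}$, $z=0$. A \emph{cut-off} is a smooth function $\chi:\R^n\to[0,1]$ vanishing near $S_0$. The products $\chi k$, with $k:\R^n\to\R^d$ smooth, are uniformly dense among the continuous functions on $S$ vanishing on $S_0$.

\begin{definition}
A probability $P$ on $W$ is \emph{mobile} if the following holds. For every measure $\nu$ with $0\ne\nu\le P$, every cut-off $\chi$, every smooth $k$ and every $\eta\in(0,1)$, there are $\eps\in(0,\eta)$ and a nonzero measure $\lambda$ on $W\times W$, with both marginals at most $\nu$, such that for $\lambda$-almost all $(x,x')$
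\begin{equation}\label{shift}
|x'(s)-x(s)-\eps\chi(s)k(s)|\le\eta\,\eps\chi(s)\qquad\text{for all }s\in S.
\end{equation}
It is \emph{strongly mobile} if one can always achieve $x'=x+\eps\chi k$.
\end{definition}

\noindent
Note that (\ref{shift}) forces $x'=x$ wherever $\chi=0$. Given $\pi\in\Sigma(P,Q)$, write $\pi(dx,dy)=P(dx)\pi_x(dy)$. A \emph{fork} of $\pi$ is a point $(x_0,y_1,y_2)$ with $y_1\ne y_2$ in the topological support of the measure $P(dx)\pi_x(dy_1)\pi_x(dy_2)$. If there is no fork, then almost every $\pi_x$ is a Dirac mass, and $\pi$ is given by a map. Forks will be excluded with the following lemma.

\begin{lemma}\label{exch}
Let $P$ be mobile and let $(x_0,y_1,y_2)$ be a fork of $\pi\in\Sigma(P,Q)$. Let $N_1,N_2$ be disjoint open neighbourhoods of $(x_0,y_1)$ and $(x_0,y_2)$. Given $\chi,k,\eta$, there are $\eps\in(0,\eta)$ and a nonzero finite measure $\Lambda$, carried by the quadruples $(x,y,x',y')\in N_1\times N_2$ satisfying (\ref{shift}), such that
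$$
\pi'=\pi+\int\big(\delta_{(x',y)}+\delta_{(x,y')}-\delta_{(x,y)}-\delta_{(x',y')}\big)\,d\Lambda
$$
belongs to $\Sigma(P,Q)$. If $P$ is strongly mobile, one may take $x'=x+\eps\chi k$.
\end{lemma}

\nproof
Put $f_i(x)=\pi_x\{y:(x,y)\in N_i\}$. By the definition of a fork, $\int f_1f_2\,dP>0$, hence $\nu=\min(f_1,f_2)P$ is not zero. Take the corresponding $\eps$ and $\lambda$, and set
$$
d\Lambda=\lambda(dx,dx')\,\frac{1_{N_1}(x,y)\,\pi_x(dy)}{f_1(x)}\,\frac{1_{N_2}(x',y')\,\pi_{x'}(dy')}{f_2(x')}\,.
$$
The images of $\Lambda$ under $(x,y)$ and $(x',y')$ are at most $1_{N_1}\pi$ and $1_{N_2}\pi$. Since $N_1$ and $N_2$ are disjoint, $\pi'\ge0$. Both marginals of $\pi'-\pi$ vanish.
\nqed

\section{\bf Optimal maps for mobile measures}

\noindent
Fix a probability $m$ on $S$ with full support and a strictly convex $C^1$ function $g:\R^d\to[0,\infty)$. If $p<\infty$, assume $g(u)\le C(1+|u|^p)$. The secondary cost is
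$$
G(\pi)=\int_{W\times W}\int_S g\big(y(s)-x(s)\big)\,m(ds)\,\pi(dx,dy).
$$
For $p\ge2$ one may take $g(u)=|u|^2$, so that $G$ is the quadratic cost of $L^2(m)$. The choice $g(u)=\sqrt{1+|u|^2}$ serves for all $p$.

\begin{theorem}\label{main}
Let $P,Q$ be probabilities on $W$ with $\calW_p(P,Q)<\infty$.
\begin{enumerate}
\item Suppose that $1<p\le\infty$ and that $P$ is mobile. Then exactly one optimal plan minimizes $G$ among the optimal plans, and it is given by a map $T$. If $Q$ is also mobile, $T$ is almost surely invertible and its inverse is optimal from $Q$ to $P$.
\item Suppose that $p=1$, $d=1$ and that $P$ is strongly mobile. Then there is an optimal map. It can be chosen almost surely invertible if $Q$ is also strongly mobile.
\end{enumerate}
\end{theorem}

\nproof
For $p>1$ let $\calO$ be the set of optimal plans. For $p=1$ let $\calO$ be the set of those optimal plans which minimize $\int\sqrt{1+\|x-y\|^2}\,d\pi$ among the optimal plans. By lower semicontinuity, $\calO$ is nonempty, convex and weakly compact. The functional $G$ is finite on $\calO$ and attains its minimum there. Put
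$$
D(x,y)=\max(r,\|x-y\|),
$$
where $r=0$ if $p<\infty$ and $r=\calW_\infty(P,Q)$ if $p=\infty$. We first show that the two branches of a fork have the same length.

\begin{lemma}\label{length}
If $(x_0,y_1,y_2)$ is a fork of $\pi\in\calO$, then $D(x_0,y_1)=D(x_0,y_2)$.
\end{lemma}

\nproof
For $p=\infty$ both numbers are equal to $r$. Let $p<\infty$, write $\rho_i=\|y_i-x_0\|$, and suppose by symmetry that $\rho_2<a<b<\rho_1$ for some $a,b$. We take $\eta\in(0,1/2)$ so small that $\rho_2+4\eta<a$ and $b<\rho_1-4\eta$, and we let $N_2=\{|D-\rho_2|<\eta\}$.

Suppose that $p>1$. Decrease $\eta$ until $(1+2\eta)a^{p-1}<(1-2\eta)b^{p-1}$. Choose $\chi,k$ with $\|\chi k-(y_1-x_0)/\rho_1\|<\eta$ and put
$$
N_1=\left\{(x,y):\ |D(x,y)-\rho_1|<\eta,\ \ \Big\|\chi k-\frac{y-x}{\|y-x\|}\Big\|<\eta\right\}.
$$
Apply Lemma \ref{exch}. For $\Lambda$-almost every quadruple, $x'-x$ is within $2\eta\eps$ of $\eps(y-x)/\|y-x\|$. Therefore
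$$
\|y-x'\|\le\|y-x\|-(1-2\eta)\eps,\qquad \|y'-x\|\le\|y'-x'\|+(1+2\eta)\eps .
$$
The first right hand side exceeds $b$ and the second is less than $a$. Thus the exchange alters the sum of the two $p$-th powers by at most
$$
p\eps\big[(1+2\eta)a^{p-1}-(1-2\eta)b^{p-1}\big]<0,
$$
and $\pi$ is not optimal.

Suppose now that $p=d=1$, and take also $\eta<\rho_1/10$. Let $u=y_1-x_0$. The compact sets $\{u\ge\rho_1/2\}$, $\{u\le-\rho_1/2\}$ and $S_0$ are disjoint. Hence we can choose $\chi,k$ with $|\chi k|\le1$ such that $\chi k$ is the sign of $u$ on $\{|u|\ge\rho_1/2\}$. Apply Lemma \ref{exch} with $N_1=\{\|y-x-u\|<\eta\}$ and $x'=x+\eps\chi k$. On $\{|u|\ge\rho_1/2\}$ we have $|y-x'|=|y-x|-\eps$. Elsewhere $|y-x'|\le\rho_1/2+2\eta\le\|y-x\|-\eps$. Consequently
$$
\|y-x'\|\le\|y-x\|-\eps,\qquad\|y'-x\|\le\|y'-x'\|+\eps ,
$$
so $\pi'$ is again optimal. The function $t\mapsto\sqrt{1+t^2}$ is increasing and strictly convex on $[0,\infty)$, and $\|y'-x'\|+\eps<\|y-x\|-\eps$. Hence $\pi'$ gives a strictly smaller value to $\int\sqrt{1+\|x-y\|^2}$, which contradicts $\pi\in\calO$.
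\nqed

\noindent
We return to the theorem. Let $\pi$ minimize $G$ on $\calO$ and suppose that it has a fork $(x_0,y_1,y_2)$. Let $\rho$ be the common value of $D(x_0,y_i)$. Choose $s_*$ with $y_1(s_*)\ne y_2(s_*)$; then $s_*\notin S_0$. Put
$$
u_i=y_i(s_*)-x_0(s_*),\qquad v=u_1-u_2\ne0 .
$$
We have $|u_i|\le\rho$. We claim that there is $\eta\in(0,\min(1,|v|))$ with the following property. Whenever
$$
|a_i-u_i|\le\eta,\quad|\rho_i-\rho|\le\eta,\quad|a_i|\le\rho_i\quad(i=1,2),\qquad|v'-v|\le\eta,\qquad0<t\le\eta,
$$
we have
\begin{gather}
|a_1-tv'|\le\rho_1,\qquad|a_2+tv'|\le\rho_2,\label{ball}\\
g(a_1-tv')+g(a_2+tv')<g(a_1)+g(a_2).\label{gain}
\end{gather}
If $|u_1|<\rho$, the first inequality in (\ref{ball}) holds for small $\eta$ by continuity. If $|u_1|=\rho$, then
$$
2(u_1,v)=|u_1|^2-|u_2|^2+|v|^2\ge|v|^2>0,
$$
so for small $\eta$ we get $|a_1-tv'|^2=|a_1|^2-2t(a_1,v')+t^2|v'|^2\le|a_1|^2$. The second inequality in (\ref{ball}) is symmetric. Finally, the $t$-derivative of the left hand side of (\ref{gain}) tends uniformly, as $\eta\to0$, to $-(\nabla g(u_1)-\nabla g(u_2),u_1-u_2)$. This number is negative by strict convexity, and the claim follows.

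Let $U$ be the set of $s\in S$ such that $|y_i(s)-x_0(s)-u_i|<\eta/2$ for $i=1,2$. Take a cut-off $\chi$ which vanishes on $S\setminus U$ and has $\chi(s_*)>0$. Apply Lemma \ref{exch} with the constant function $k=v$ and the disjoint neighbourhoods
$$
N_i=\{(x,y):\ \|(y-x)-(y_i-x_0)\|<\eta/2\}.
$$
Consider $(x,y,x',y')\in N_1\times N_2$ satisfying (\ref{shift}). Where $\chi(s)=0$ we have $x'(s)=x(s)$, so the exchange does not alter the two displacements at $s$. Where $\chi(s)>0$, the claim applies with $\rho_1=D(x,y)$, $\rho_2=D(x',y')$ and
$$
t=\eps\chi(s),\qquad v'=\frac{x'(s)-x(s)}{t},\qquad a_1=y(s)-x(s),\qquad a_2=y'(s)-x'(s).
$$
The new displacements at $s$ are $y(s)-x'(s)=a_1-tv'$ and $y'(s)-x(s)=a_2+tv'$. From (\ref{ball}) we obtain
$$
D(x',y)\le D(x,y),\qquad D(x,y')\le D(x',y'),
$$
and this implies $\pi'\in\calO$ for every $p$. Since $m\{\chi>0\}>0$ and $\Lambda\neq0$, (\ref{gain}) gives $G(\pi')<G(\pi)$, a contradiction.

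Thus every minimizer of $G$ on $\calO$ is given by a map. The average of two minimizers is a minimizer, hence is also given by a map, and so the two coincide. If $Q$ satisfies the same hypothesis as $P$, apply the result to the pair $(Q,P)$ and the function $u\mapsto g(-u)$. The same plan is then also carried by a set $\{x=T'(y)\}$, and $T'$ is the almost sure inverse of $T$.
\nqed

\section{\bf Gaussian measures and diffusions with Lipschitz coefficients}

\noindent
Mobility will be checked with the following criterion.

\begin{lemma}\label{crit}
Let $P^0$ be a probability on $W$. Suppose that for all $\chi,k,\eta$ and all $\alpha>0$ there are pairs $(X,X^\eps)$ of $W$-valued random variables, for small $\eps>0$, such that
\begin{enumerate}
\item $X$ has the law $P^0$, and the law $P^\eps$ of $X^\eps$ tends to $P^0$ in total variation as $\eps\to0$;
\item $(X,X^\eps)$ satisfies (\ref{shift}) with probability at least $1-\alpha$.
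\end{enumerate}
Then every probability $P\ll P^0$ is mobile. If one can take $X^\eps=X+\eps\chi k$, it is strongly mobile.
\end{lemma}

\nproof
Let $0\ne\nu\le P$. There are $c>0$ and a Borel set $F$ with $P^0(F)>0$ and $c1_FP^0\le\nu$. Take $\alpha=P^0(F)/2$ and let $E_\eps$ be the event (\ref{shift}). On this event $\|X^\eps-X\|\le\eps(\|k\|+1)$. Hence, for every Lipschitz function $f:W\to[0,1]$,
$$
\limsup_{\eps\to0}\Prob(E_\eps,\ X\in F,\ X^\eps\notin F)\le2\int|1_F-f|\,dP^0 .
$$
The right hand side can be made arbitrarily small, so the limit is zero. Choose a Borel set $F_\eps$ with $P^\eps\le2P^0$ on $F_\eps$ and $P^\eps\ge2P^0$ on its complement. Then $P^\eps(F_\eps^c)\le2(P^\eps-P^0)(F_\eps^c)\to0$. For small $\eps$ the event
$$
E_\eps\cap\{X\in F,\ X^\eps\in F\cap F_\eps\}
$$
therefore has positive probability. The distribution of $(X,X^\eps)$ restricted to this event has both marginals at most $2\cdot1_FP^0$. Multiplying it by $c/2$ gives $\lambda$.
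\nqed

\begin{proposition}\label{gauss}
Let $\gamma$ be a Gaussian measure on $W$ whose Cameron--Martin space contains all the functions $\chi k$. Then every probability $P\ll\gamma$ is strongly mobile.
\end{proposition}

\nproof
By the Cameron--Martin formula, the translate of $\gamma$ by $\eps\chi k$ tends to $\gamma$ in total variation. Apply Lemma \ref{crit}.
\nqed

\noindent
This covers the Brownian bridge ($S_0=\{0,1\}$), the fractional Brownian motion ($S_0=\{0\}$), the stationary Ornstein--Uhlenbeck process ($S_0=\emptyset$) and the Brownian sheet ($S_0$ the union of the axes). We state the basic case separately.

\begin{corollary}\label{wiener}
Let $\mu$ be the Wiener measure on $W=C_0([0,1],\R^d)$ and let $P\ll\mu$. Suppose that $1<p\le\infty$, or that $p=d=1$. For every probability $Q$ on $W$ with $\calW_p(P,Q)<\infty$ there is an optimal map from $P$ to $Q$. It can be chosen almost surely invertible if $Q\ll\mu$.
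\end{corollary}

\noindent
We turn to diffusions, with $S=[0,1]$. Let $B$ be an $\R^d$-valued Brownian motion on a filtered probability space, and let $X$ be a continuous adapted process with
\begin{equation}\label{sde}
dX_t=\sigma(t,X_t)\,dB_t+b_t\,dt .
\end{equation}
We assume that $\sigma:[0,1]\times\R^d\to\R^d\otimes\R^d$ is Borel and $K$-Lipschitz in the space variable for the Hilbert--Schmidt norm, that $\sigma(\cdot,0)$ is bounded, and that $\sigma$ has a bounded inverse. The drift is any progressively measurable process with $\int_0^1|b_t|^2dt<\infty$ almost surely. We consider two situations:
\begin{itemize}
\item[(a)] $X_0=z$ is deterministic and $W$ is the space of paths starting from $z$;
\item[(b)] $X_0$ has a Lebesgue density and $W=C([0,1],\R^d)$.
\end{itemize}

\begin{theorem}\label{diff}
In both situations, every probability $P$ which is absolutely continuous with respect to the law of $X$ is mobile. Consequently, for $1<p\le\infty$ and every probability $Q$ on $W$ with $\calW_p(P,Q)<\infty$, there is an optimal map from $P$ to $Q$. It can be chosen almost surely invertible if $Q$ is mobile, in particular if $Q\ll P$.
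\end{theorem}

\nproof
Let $P^0$ be the law of the solution of (\ref{sde}) with $b=0$ and the same initial law. Let $\tau_n$ be the first time at which $\int_0^t|b_s|^2ds$ reaches $n$. By the Girsanov theorem and pathwise uniqueness, under an equivalent probability $X$ agrees up to $\tau_n$ with a process of law $P^0$. Almost surely $\tau_n>1$ for large $n$, so the law of $X$ is absolutely continuous with respect to $P^0$. It is therefore enough to verify the hypotheses of Lemma \ref{crit} when $b=0$.

Fix $\chi,k,\eta,\alpha$. We keep a second solution close to $X+\eps\chi k$ by a feedback drift, a device familiar from asymptotic couplings (cf.\ \cite{HMS}). Here the feedback acts on the relative error, so that the two paths coincide exactly where $\chi$ vanishes. For $u\in\R^d$ put
$$
\Delta^\eps_t(u)=\frac{\sigma(t,X_t+\eps\chi(t)u)-\sigma(t,X_t)}{\eps\chi(t)}\quad\text{if }\chi(t)>0,
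$$
and $\Delta^\eps_t(u)=0$ otherwise. This random coefficient is $K$-Lipschitz in $u$ and vanishes at $u=0$. For $N>0$, let $e$ be the solution of
$$
de_t=-Ne_t\,dt+\Delta^\eps_t\big(k(t)+e_t\big)\,dB_t,\qquad e_0=0,
$$
and let $\tau$ be the first time at which $|e_t|=\eta$. Before $\tau$ the squared norm of the diffusion coefficient of $e$ is at most $c=K^2(\|k\|+1)^2$. The It\^o formula gives
$$
\eta^4\,\Prob(\tau\le1)\le E|e_{\tau\wedge1}|^4\le E\int_0^{\tau\wedge1}\big(-4N|e_t|^4+6c|e_t|^2\big)dt\le\frac{9c^2}{4N}\,.
$$
We fix $N$, independently of $\eps$, so that $\Prob(\tau\le1)\le\alpha$. Define
$$
X^\eps_t=X_t+\eps\chi(t)\big(k(t)+e_t\big),\qquad t\le\tau\wedge1,
$$
and continue $X^\eps$ after $\tau$ as the solution of the driftless equation. On $\{\tau>1\}$ the pair $(X,X^\eps)$ satisfies (\ref{shift}). Moreover, by the definition of $\Delta^\eps$,
$$
dX^\eps_t=\sigma(t,X^\eps_t)\,dB_t+\eps\,1_{\{t<\tau\}}\big[(\chi k)'(t)+\chi'(t)e_t-N\chi(t)e_t\big]dt .
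$$
The drift is bounded by a constant times $\eps$, and $\sigma^{-1}$ is bounded. By the Girsanov theorem, the law of $X^\eps$ is within $O(\eps)$ in total variation of the law of the driftless solution started from $X_0+\eps\chi(0)k(0)$. In situation (a), $\chi(0)=0$ and the latter law is $P^0$. In situation (b) it tends to $P^0$ in total variation, because translations are continuous on $L^1(\R^d)$. Lemma \ref{crit} and Theorem \ref{main} complete the proof.
\nqed

\remark
Suppose in situation (a) that $P$ is the law of $X$ and satisfies $\calW_2^2(P,Q)\le CH(Q|P)$, as it does when $\sigma$ is also bounded and the drift is Lipschitz (cf.\ \cite{U}). Then each $Q$ of finite entropy is the image of $P$ under an almost surely invertible map $T$ with
$$
\int\|T(x)-x\|^2\,dP=\calW_2^2(P,Q)\le CH(Q|P).
$$
Theorem \ref{diff} also applies to the particles with electrostatic repulsion considered in \cite{U}, provided that their diffusion coefficient is bounded away from zero and that they never collide (cf.\ \cite{CL}). The drift is then bounded along each path.

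\section{\bf Optimal maps in the degenerate and reflected cases}

\noindent
Degenerate diffusions and solutions of multivalued equations need not be mobile. For them we use another mechanism. When two different paths start from the same point, their behaviour at very small times does not affect their distance, so it can replace the external randomness of a coupling. In this section $W=C_0([0,1],\R^d)$, and $R_\delta x$ is the restriction of $x$ to $[\delta,1]$.

\begin{definition}
A finite measure on $W$ is \emph{diffuse at the origin} if, for every $\delta\in(0,1)$, almost all its conditional laws given $R_\delta$ are atomless.
\end{definition}

\noindent
The property passes to absolutely continuous measures. It holds for every Markov process with transition densities with respect to Lebesgue measure. Indeed, the conditional law of $x(\delta/2)$ given $R_\delta x$ is then its conditional law given $x(\delta)$, which has a density. The reflected Brownian motion and the degenerate diffusion $(B_t,\int_0^tB_sds)$ are examples.

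The property also holds for mobile measures. Otherwise, by the Lusin--Novikov theorem applied to the conditional atoms, some $R_\delta$ would be injective on a Borel set $F$ of positive measure. Mobility, with $\nu=1_FP$, $|k|=1$ and a nonzero $\chi$ supported in $(0,\delta)$, excludes this.

We shall use the following theorem of Rokhlin \cite{Ro}. If a finite measure $\alpha$ on a Polish space has atomless conditional laws given a Borel map $R$ into a Polish space, then there is a Borel function $V$ such that $(R,V)$ is an isomorphism, modulo null sets, from $\alpha$ to $R(\alpha)\otimes\mathrm{Leb}_{[0,1]}$. The next result is a purification theorem in the spirit of Dvoretzky, Wald and Wolfowitz \cite{DWW}, and its extreme point argument follows Lindenstrauss \cite{Li}.

\begin{theorem}\label{pure}
Let $P$ be diffuse at the origin, let $r\ge0$ and $D(x,y)=\max(r,\|x-y\|)$. Let $\pi\in\Sigma(P,Q)$ satisfy $\pi(D>0)=1$. Then there is a map $T$ with $T(P)=Q$ such that the law of $D(x,T(x))$ under $P$ equals the law of $D$ under $\pi$. If $Q$ is also diffuse at the origin, there are uncountably many almost surely invertible such maps.
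\end{theorem}

\nproof
Enumerate the pairs $(\delta_n,a_n)$ of rationals in $(0,1)$, and write $R_n=R_{\delta_n}$. Put
$$
C_n=\Big\{x:\sup_{t\le\delta_n}|x(t)|\le a_n\Big\},\qquad D_n(x,y)=\max\Big(r,\sup_{t\ge\delta_n}|x(t)-y(t)|\Big).
$$
On $\Gamma_n=(C_n\times C_n)\cap\{D_n\ge2a_n\}$ we have $D=D_n$. Since the paths are continuous and start from zero, the sets $\Gamma_n$ cover $\{D>0\}$. Hence $\pi=\sum_n\pi_n$ with $\pi_n$ carried by $\Gamma_n$. Let $f_nP$ be the first marginal of $\pi_n$.

We first replace the densities $f_n$ by a partition. Let $\mathcal K$ be the set of sequences $(g_n)$ in $L^\infty(P)$ with
$$
0\le g_n\le1_{C_n},\qquad\sum_ng_n\le1,\qquad E_P[g_n|R_n]=E_P[f_n|R_n].
$$
It contains $(f_n)$, and it is convex and compact for the product of the weak-$*$ topologies. Each of its elements satisfies $\sum g_n=1$, because $\sum E_P[g_n]=1$. Let $(g_n)$ be an extreme point. If it does not consist of indicators, there are $i\ne j$, $\eps>0$ and a set $F$ of positive measure on which $g_i,g_j\ge\eps$. Apply Rokhlin's theorem to $1_FP$ and $R_\delta$, where $\delta=\min(\delta_i,\delta_j)$, and put $u=1_F\,\mathrm{sign}(V-1/2)$. Then $E_P[u|R_i]=E_P[u|R_j]=0$. Replacing $(g_i,g_j)$ by $(g_i\pm\eps u,\,g_j\mp\eps u)$ we stay in $\mathcal K$, which contradicts extremality. Thus there is a partition $(A_n)$ of $W$, modulo null sets, such that $A_n\subset C_n$ and such that $1_{A_n}P$ and $f_nP$ have the same image under $R_n$.

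Give $W\times W\times[0,1]$ the measure $\pi_n\otimes\mathrm{Leb}$. Its conditional laws given $R_nx$ are atomless, and so are those of $1_{A_n}P$. Two applications of Rokhlin's theorem give an isomorphism $\Phi_n$ from $1_{A_n}P$ to $\pi_n\otimes\mathrm{Leb}$ which preserves $R_nx$. For $x\in A_n$ let $T(x)$ be the $y$-coordinate of $\Phi_n(x)$. The distribution of $(R_nx,T(x))$ under $1_{A_n}P$ is that of $(R_nx,y)$ under $\pi_n$. Since $A_n\subset C_n$, it follows that $(x,T(x))\in\Gamma_n$ almost everywhere on $A_n$. On $\Gamma_n$ the function $D=D_n$ depends only on the two restrictions. Summing over $n$ proves the first assertion.

If $Q$ is diffuse at the origin, we construct in the same way a partition $(A'_n)$ for $Q$, with $A_n'\subset C_n$, and isomorphisms $\Psi_n$ from $\pi_n\otimes\mathrm{Leb}$ to $1_{A'_n}Q$ which preserve $R_ny$. The map equal to $\Psi_n\circ\Phi_n$ on $A_n$ is invertible, and it has the required property for the same reason as before. Inserting between $\Phi_n$ and $\Psi_n$ the rotations of the factor $[0,1]$ gives uncountably many different maps.
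\nqed

\begin{corollary}\label{sing}
Let $P$ be diffuse at the origin and let $Q$ be any probability on $W$. Let $h:[0,\infty)\to[0,\infty]$ be lower semicontinuous.
\begin{enumerate}
\item If $\calW_\infty(P,Q)<\infty$, there is an optimal map for $\calW_\infty$.
\item There is an optimal map for the cost $h(\|x-y\|)$ if and only if some optimal plan satisfies $\pi_x(\{x\})\in\{0,1\}$ for $P$-almost all $x$. This is always the case if $P\perp Q$.
\item If $Q\ne P$ is also diffuse at the origin, the optimal plan for this cost is never unique.
\end{enumerate}
\end{corollary}

\nproof
For (1), take $r=\calW_\infty(P,Q)$ in Theorem \ref{pure}, the case $r=0$ being trivial. The condition in (2) is clearly necessary. If it holds, use the identity on $\{x:\pi_x(\{x\})=1\}$ and apply the theorem, with $r=0$, to the rest of $\pi$ after normalization. If $P\perp Q$, no coupling charges the diagonal. For (3), apply the last assertion of the theorem to the off-diagonal part of an optimal plan.
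\nqed

\noindent
By (3), the uniqueness in Theorem \ref{main} would be false without the secondary cost.

\section{\bf Sharpness of the hypotheses}

\noindent
Below $S=[0,1]$ and $\mu$ is the Wiener measure.

\begin{example}\label{ex1}
\emph{Corollary \ref{wiener} fails for $p=1$ and every $d\ge2$.} For $\mu$-almost every $x$ we may define $\theta_x(t)=x(t)/|x(t)|$ on $[1/2,1]$ and $\theta_x(t)=2t\,\theta_x(1/2)$ on $[0,1/2]$. Let $\mu'$ be the law of $x+\theta_x$ and let $Q=(\mu+\mu')/2$. The function $\varphi(x)=2\int_{1/2}^1|x(t)|dt$ is $1$-Lipschitz, and $\varphi(x+\theta_x)-\varphi(x)=1=\|\theta_x\|$. Hence $\calW_1(\mu,Q)=1/2$, and every optimal plan $\pi$ satisfies $\varphi(y)-\varphi(x)=\|y-x\|$ almost surely. By the equality case of the triangle inequality, $y=x+\rho\,\theta_x$ on $[1/2,1]$, where $\rho=\|y-x\|$.

Along a suitable fixed sequence of partitions, for $\mu$-almost every $x$ and, by bilinearity, for all $\rho\ge0$ at once, the quadratic variation of $x+\rho\,\theta_x$ on $[1/2,1]$ is
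$$
\int_{1/2}^1\Big[1+(d-1)\Big(1+\frac{\rho}{|x(t)|}\Big)^2\Big]dt .
$$
This equals $d/2$ only for $\rho=0$. Let $F$ be the set of paths whose quadratic variation on $[1/2,1]$ is $d/2$. Then $1_FQ=\mu/2$, and $y=x$ holds $\pi$-almost surely on $\{y\in F\}$. Therefore $\pi_x(\{x\})\ge1/2$ almost surely. An optimal map would be the identity, which is impossible as $Q\ne\mu$.
\end{example}

\begin{example}\label{ex2}
\emph{For $p<\infty$, the common starting point in situation (a) cannot be dropped.} Let $d=1$, $P=\mu$, and let $Q$ be the law of $B+c$, where $c$ is uniform on $\{1,2\}$ and independent of $B$. Every coupling has $\|x-y\|\ge y(0)$, and the coupling $(B,B+c)$ gives equality. So every optimal plan gives equality, whence $x(t)\ge y(t)-y(0)$ for all $t$. Both sides are centered, so they are equal. The optimal plan is thus unique, and it is not given by a map.
\end{example}

\begin{example}\label{ex3}
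\emph{For $1<p<\infty$, Theorem \ref{diff} does not extend to multivalued equations.} Let $P$ be the law of the reflected Brownian motion $|B|$, and let $\ell(x)=\min_{[1/2,1]}x$, a $1$-Lipschitz function. Put $\nu=\frac12\,1_{\{\ell=0\}}P$, which is not zero. Consider the plan which leaves $\nu$ in place and translates $P-\nu$ by the path $\min(2t,1)$, and call $Q$ its second marginal. Under this plan $\|x-y\|=|\ell(x)-\ell(y)|$, and $(\ell(x),\ell(y))$ is the monotone coupling of two laws on $\R$, which is their unique optimal coupling. Hence the plan is optimal, and every optimal plan has these two properties. In particular $x=y$ on $\{\ell(y)=0\}$, so every optimal plan leaves $\nu$ in place. An optimal map would then be the identity on $\{\ell=0\}$. This contradicts $Q(\ell=0)=\frac12P(\ell=0)$.
\end{example}

\begin{example}\label{ex4}
\emph{For $1<p\le\infty$, Corollary \ref{wiener} fails for norms arbitrarily close to the uniform norm.} Let $d=1$, $\delta>0$ and $a(t)=(1+\delta)t$. Choose $v\in W$ which is not $1/3$-H\"older, with $v(1)=0$ and $\|v\|\le\delta$. Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the uniform unit ball and the two segments $\pm[a-v,a+v]$. Then $\|x\|_*\le\|x\|\le(1+2\delta)\|x\|_*$. On the new ball, the functional $x\mapsto x(1)/(1+\delta)$ attains its maximum $1$ exactly on $[a-v,a+v]$.

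Let $Q$ be the average of the translates of $\mu$ by $a+v$ and $a-v$. Under any coupling of $\mu$ and $Q$, the value of this functional at $y-x$ has mean $1$. By Jensen's inequality, a plan is optimal for $\|\cdot\|_*$ exactly when $y-x\in[a-v,a+v]$ almost surely. Now $x$ and one of the two paths $y-a\mp v$ are $1/3$-H\"older, so $y=x+a\pm v$ with the corresponding sign. The optimal plan is therefore unique, and it sends almost every $x$ to two points.
\end{example}

\remark
The target in Example \ref{ex1} has a singular part. The case $p=1$, $d\ge2$ with both marginals absolutely continuous is not treated here, except under the condition of Corollary \ref{sing}. The maps we construct are not claimed to be adapted.

\end{document}
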